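# MixStream: Releasing the Features of a Time Series with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a private time series often need its *features*: totals over hours, over parts of the day, or over any other partition of a period. Motivated by the OptStream algorithm, which divides its privacy budget among such features, this paper determines how accurately they can be released under pure $w$-event privacy. It presents MixStream, which adds a fixed linear mixture of Laplace variables to the stream. For every private mechanism on a sufficiently wide range of loads, a single instance of MixStream matches its mean squared error on all linear workloads at once, up to a factor that approaches 6 for small budgets. The optimal error is given by a weighted nuclear norm, with sharp constants on both sides. In particular, $p$ features cost a factor $\sqrt p$ instead of $p$. The paper also shows that the optimal maximum error over all intervals in $n\le w$ regions is $\Theta(\epsilon^{-1}w\log^{3/2}w\sqrt{\log 2n})$, and it extends this bound to Lipschitz and bounded streams.

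## 1. Introduction

Differential privacy (Dwork et al., 2006) limits what a published statistic reveals about any one contributor. On streams it is often applied through the $w$-event model (Kellaris et al., 2014), which hides a change at every step of a window of length $w$.

This paper starts from OptStream (Fioretto & Van Hentenryck, 2018), an algorithm for publishing electricity loads in that model. OptStream interpolates a few noisy samples and corrects the result with *features*, which are partitions of the period whose block sums are measured separately. Each feature receives an equal share of a budget, so the noise grows linearly with the number of features. This raises a question: **what is the least error with which a given family of features can be released, and what mechanism attains it?**

The first contribution answers the question for squared error and for every linear workload $A$. Define

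$$\Phi(A)=\inf_{\pi}\big\|A\,\mathrm{diag}(\pi)^{-1/2}\big\|_*,\tag{1}$$

where $\pi$ ranges over positive probability vectors on the $w$ time steps and $\|\cdot\|_*$ is the sum of the singular values. The optimal total squared error lies between $e^{-\epsilon}\Phi(A)^2/(3\epsilon^2)$ and $2\Phi(A)^2/\epsilon^2$, and neither $1/3$ nor $2$ can be improved. The upper bound comes from MixStream, which needs no batching and no consistency step. The lower bound covers all mechanisms, including biased ones and those that sample adaptively.

The second contribution concerns the family of all interval features. Here the paper also finds the optimal *maximum* error, and it allows several regions and the Lipschitz assumption under which OptStream is analyzed. For one region, the known event-level results give only $\Omega(w/\epsilon)$ and $O(w\log^2w/\epsilon)$. Table 1 shows that neither is tight.

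| Task (one region) | Equal split of the budget | Optimal order (this paper) |
|---|---|---|
| $p$ nested equal-block features, root mean squared error | $pw/\epsilon$ | $\sqrt p\,w/\epsilon$ |
| All intervals, root mean squared error | $w\log^{3/2}w/\epsilon$ | $w\log w/\epsilon$ |
| All intervals, maximum error | $w\log^{2}w/\epsilon$ | $w\log^{3/2}w/\epsilon$ |

*Table 1: Orders of the error. For intervals, the equal split is the binary tree mechanism.*

Section 2 fixes the model, Section 3 describes MixStream, and Section 4 proves its optimality. Section 5 treats intervals on regional, smooth and long streams. Section 6 evaluates $\Phi$ for features and filters. Sections 7, 8 and 9 give a discussion, the related work and the conclusions.

## 2. Preliminaries

This section recalls the privacy model and the queries of interest. Throughout, $0<\epsilon\le1$, and asymptotic notation hides only absolute constants.

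### 2.1 The $w$-Event Privacy Model

A $w$-period is a matrix $x\in[0,\infty)^{n\times w}$, where $x_{it}$ is the load of region $i$ at time $t$. Two periods are *neighbors* if, at each time step, they differ in at most one region and by at most 1. For $n=1$ this means $\|x-x'\|_\infty\le1$. Changes of size $\alpha$ are handled by rescaling.

**Definition 1.** A mechanism $\mathcal A$ is *$\epsilon$-private* if $\Pr[\mathcal A(x)\in O]\le e^\epsilon\Pr[\mathcal A(x')\in O]$ for all events $O$ and all neighbors $x,x'$. It is *strongly $\epsilon$-private* if the same holds whenever $\|x-x'\|\le1$, where $\|u\|=\max_t\sum_i|u_{it}|$.

The two notions coincide when $n=1$. The second serves only as a tool in the proofs.

Results for one period transfer to whole streams. For lower bounds, fix the other periods. For upper bounds, spend $\epsilon/2$ on each period, since a window meets at most two of them.

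### 2.2 Features and Workloads

For $n=1$, a *workload* is a matrix $A$ with $w$ columns, and the task is to estimate $Ax$. Its optimal error is

$$\mathrm{opt}(A)=\inf_{\mathcal A\ \epsilon\text{-private}}\ \sup_x\ \mathbb E\|\mathcal A(x)-Ax\|_2^2 .$$

A *feature* $F_i$ partitions $[w]$ into $m_i$ blocks. OptStream weighs the squared error on each block by $1/m_i$. The *feature workload* of $F_1,\dots,F_p$ therefore has a row $m_i^{-1/2}\mathbf 1_d$ for each $i$ and each $d\in F_i$.

All $w$ values may change together, so the block sums of a feature have $L_1$-sensitivity $w$. The original analysis of OptStream uses sensitivity 1, which protects a single step. The comparisons in this paper use $w$.

Two standard facts are needed. First, adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to a vector of $L_1$-sensitivity $\Delta$ is $\epsilon$-private. Second, if each of $M_1,\dots,M_n$ is a sum of $J$ martingale differences in $[-1,1]$, then Hoeffding's lemma gives

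$$\mathbb E\max_i|M_i|\le\sqrt{2J\ln 2n}.\tag{2}$$

## 3. MixStream for Stream Release

This section describes the algorithm for one region. Its parameters are two positive probability vectors $\pi,\lambda\in\mathbb R^w$ and an orthonormal basis $o_1,\dots,o_w$. Write $D=\mathrm{diag}(\pi)$.

> **Algorithm 1: MixStream**
> 1. *Draw.* Before the period begins, draw independent $Z_1,\dots,Z_w\sim\mathrm{Lap}(1/\epsilon)$.
> 2. *Mix.* Set $z=D^{-1/2}\sum_j\lambda_j^{-1/2}Z_j\,o_j$.
> 3. *Release.* At time $t$, publish $\hat x_t=x_t+z_t$.

Every query is answered from $\hat x$, so the answers are consistent with each other.

**Theorem 1.** *MixStream is $\epsilon$-private.*

*Proof.* Let $B$ have rows $\sqrt{\lambda_j}\,o_j^{\mathsf T}D^{1/2}$, so that $\hat x=B^{-1}(Bx+Z)$. If $\|u\|_\infty\le1$, then Cauchy–Schwarz gives

$$\|Bu\|_1\le\Big(\sum_j\lambda_j\Big)^{1/2}\|D^{1/2}u\|_2\le1 .$$

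Hence $\hat x$ is a post-processing of the Laplace mechanism. ∎

**Theorem 2.** *For every workload $A$, the infimum of $\mathbb E\|A(\hat x-x)\|_2^2$ over the parameters is $2\Phi(A)^2/\epsilon^2$.*

*Proof.* Fix $\pi$ and let $C=AD^{-1/2}$. The error is $2/\epsilon^2$ times

$$\sum_j\frac{\|Co_j\|_2^2}{\lambda_j}\ \ge\ \Big(\sum_j\|Co_j\|_2\Big)^2\ \ge\ \|C\|_*^2 .$$

The last step uses $C=\sum_j(Co_j)o_j^{\mathsf T}$. Equality holds when the $o_j$ are right singular vectors of $C$ and $\lambda$ is proportional to the singular values. If some singular values vanish, equality is approached in the limit. ∎

Choosing $\pi$ is a convex problem in $w$ variables, because

$$\|AD^{-1/2}\|_*=\max_{\|U\|_{\mathrm{op}}\le1}\ \sum_t|(UA)_{tt}|\,\pi_t^{-1/2}.\tag{3}$$

## 4. Error Analysis

This section shows that no mechanism does much better than MixStream.

### 4.1 A Divergence Inequality

The following lemma underlies the lower bounds of both this section and the next. A *field* on $\Omega=[0,R]^{n\times k}$ is a measurable function $v(x,y)\in\mathbb R^{n\times k}$ of an input $x$ and an output $y$ that satisfies $\|v\|\le1$ and is Lipschitz in $x$, uniformly in $y$. Write $\operatorname{div}v=\sum_{i,t}\partial v_{it}/\partial x_{it}$.

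**Lemma 1.** *Let $\mathcal A$ be strongly $\epsilon$-private on $\Omega$. There is a random pair $(X,Y)$, in which $X$ has a conditional density on $\Omega$ given $Y$, with two properties.*

*(a) If $c(x,y)\ge0$ is measurable and continuous in $x$, then $\mathbb E\,c(X,Y)\le e^\epsilon\sup_x\mathbb E\,c(x,\mathcal A(x))$.*

*(b) Every field satisfies $\mathbb E\operatorname{div}v(X,Y)\le\epsilon+2nke^\epsilon/R$.*

*Proof.* Let $\mu$ be the law of $\mathcal A(0)$. For rational $a\in\Omega$, let $f_a$ be the density of $\mathcal A(a)$ with respect to $\mu$. By group privacy, after removing one null set, $f_0=1$ and $f_a\le e^{\epsilon(1+\|a-b\|)}f_b$ for all rational $a,b$. Define

$$q(x,y)=\sup_a f_a(y)\,e^{-\epsilon\|x-a\|}.$$

Then $\ln q(\cdot,y)$ is $\epsilon$-Lipschitz, and $f_a\le q(a,\cdot)\le e^\epsilon f_a$ for rational $a$. Letting $a\to x$ gives $1\le\int q(x,y)\,d\mu\le e^\epsilon$ for every $x$. Fatou's lemma likewise gives

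$$\int c(x,y)\,q(x,y)\,d\mu\le e^\epsilon\sup_a\mathbb E\,c(a,\mathcal A(a)).$$

Let $(X,Y)$ have density proportional to $q$ with respect to $dx\,d\mu$. The normalizing constant is at least $R^{nk}$, which proves (a).

For (b), fix $y$ and integrate $q\operatorname{div}v$ by parts over $\Omega$. Almost everywhere, $|\langle\nabla q,v\rangle|\le\epsilon q\|v\|\le\epsilon q$, so the interior term contributes at most $\epsilon$ after normalization. Each of the $2nk$ faces contributes at most $e^\epsilon R^{nk-1}$ after integration over $y$, and hence at most $e^\epsilon/R$ after normalization. ∎

### 4.2 Optimality of MixStream

**Theorem 3.** *Let $\mathcal A$ be any $\epsilon$-private mechanism on $[0,R]^w$. There is one choice of parameters for MixStream such that, for every workload $A$ and every decoder $g$,*

$$\mathbb E\|A(\hat x-x)\|_2^2\ \le\ 6e^\epsilon\Big(1+\frac{2we^\epsilon}{\epsilon R}\Big)^2\ \sup_{x\in[0,R]^w}\mathbb E\|g(\mathcal A(x))-Ax\|_2^2 .$$

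*Proof.* Take $(X,Y)$ from Lemma 1 and put $\epsilon'=\epsilon+2we^\epsilon/R$. Let $\Sigma$ be the covariance of $X-\mathbb E[X\mid Y]$. It is positive definite because $X$ has a conditional density. The conditional mean minimizes squared error, so Lemma 1(a) gives

$$\operatorname{tr}(A\Sigma A^{\mathsf T})\le\mathbb E\|g(Y)-AX\|_2^2\le e^\epsilon\sup_x\mathbb E\|g(\mathcal A(x))-Ax\|_2^2 .\tag{4}$$

Let $K=\Sigma^{-1}$ and $r(x,y)=K(x-\mathbb E[X\mid Y=y])$. Then $\partial r_t/\partial x_t=K_{tt}$, and $r_t(X,Y)$ has variance $K_{tt}$.

Choose bounded intervals $I_1,\dots,I_w$. Let $\psi_t$ rise linearly from $-1$ to $1$ on $I_t$ and be constant on either side. The functions $v_t=\psi_t(r_t)$ form a field, so Lemma 1(b) gives

$$\sum_t2K_{tt}\,\frac{\Pr[r_t\in I_t]}{|I_t|}\le\epsilon' .$$

A density bounded by $h$ has variance at least $1/(12h^2)$. Hence $\sup_I\Pr[r_t\in I]/|I|\ge(12K_{tt})^{-1/2}$. Optimizing each interval separately yields

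$$\gamma:=\sum_t\sqrt{K_{tt}}\ \le\ \sqrt3\,\epsilon'.\tag{5}$$

Set $\pi_t=\sqrt{K_{tt}}/\gamma$. The matrix $\gamma^{-2}D^{-1/2}KD^{-1/2}$ is positive definite and has trace 1. Take its eigenvalues as $\lambda$ and its eigenvectors as the $o_j$. The matrix $B$ of Theorem 1 then satisfies $B^{\mathsf T}B=K/\gamma^2$. The noise of MixStream therefore has covariance

$$\frac{2}{\epsilon^2}(B^{\mathsf T}B)^{-1}=\frac{2\gamma^2}{\epsilon^2}\Sigma\ \preceq\ 6\Big(\frac{\epsilon'}{\epsilon}\Big)^2\Sigma .$$

These parameters depend on neither $A$ nor $g$, and (4) completes the proof. ∎

Letting $R\to\infty$ and applying Theorem 2 gives the characterization.

**Corollary 1.** *For every workload $A$,*

$$\frac{e^{-\epsilon}}{3}\cdot\frac{\Phi(A)^2}{\epsilon^2}\ \le\ \mathrm{opt}(A)\ \le\ 2\cdot\frac{\Phi(A)^2}{\epsilon^2}.$$

**Example 1.** Both constants are sharp as $\epsilon\to0$. For $A=I$ one has $\Phi^2=w^3$. Noise with density proportional to $e^{-\epsilon\|z\|_\infty}$ (Steinke & Ullman, 2016) has total variance $w(w+1)(w+2)/(3\epsilon^2)$, which meets the lower bound as $w\to\infty$. For $w=1$, the geometric mechanism is optimal for a count (Ghosh et al., 2009), and its variance is $(2-o(1))/\epsilon^2$.

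## 5. Extensions to Regional, Smooth and Long Streams

This section studies all interval features at once. An interval sum is the difference of two running totals, so it suffices to estimate those. For an output $y\in\mathbb R^{n\times w}$, let $\xi_{it}=\sum_{\tau\le t}x_{i\tau}-y_{it}$, and define

$$\mathrm{err}_2=\sup_x\max_{i,t}\big(\mathbb E\,\xi_{it}^2\big)^{1/2},\qquad\mathrm{err}_\infty=\sup_x\mathbb E\max_{i,t}|\xi_{it}| .$$

**Theorem 4.** *Let $N,L\in(0,\infty]$, and take the suprema over periods with $0\le x_{it}\le N$ and $|x_{it}-x_{i,t-1}|\le L$. Suppose that*

$$\kappa:=\min\{w,\ \epsilon N,\ \sqrt{\epsilon Lw}\}\ge2 .$$

*The least errors achievable by $\epsilon$-private mechanisms are*

$$\mathrm{err}_2=\Theta\Big(\frac w\epsilon\log\kappa\,\sqrt{\log(2\min\{n,\kappa\})}\Big)\quad\text{for all }n,$$

$$\mathrm{err}_\infty=\Theta\Big(\frac w\epsilon\log^{3/2}\kappa\,\sqrt{\log2n}\Big)\quad\text{for }n\le\kappa .$$

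The quantity $\sqrt{\epsilon Lw}$ is the number of samples recommended by the error analysis of OptStream. For interval features it enters only through its logarithm.

### 5.1 The Upper Bound

Let $k=2^J$ be the least power of two with $k\ge\kappa$, and let $b=\lceil w/k\rceil$, so that $bk\le3w$. Cut the period into $k$ consecutive blocks of length $b$, allowing the final blocks to be short or empty.

The *Haar vectors* in $\mathbb R^k$ are the all-ones vector and, for each dyadic interval of length at least two, the vector equal to $1$ on its left half and $-1$ on its right half. The mechanism adds Laplace noise to the inner product of each Haar vector with each region's block sums. It then recovers the running totals at the block ends and interpolates linearly.

**Lemma 2.** *These inner products have $L_1$-sensitivity at most $bk\,(1+\min\{J,\sqrt{2J\ln2n}\})$.*

*Proof.* Let $u\in\mathbb R^{n\times k}$ be the change in the block sums, so that $\|u\|\le b$. Put $F_i=\sum_h\operatorname{sign}(\langle h,u_i\rangle)\,h$, summing over the Haar vectors. Then

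$$\sum_{i,h}|\langle h,u_i\rangle|=\sum_{i,t}u_{it}F_i(t)\le b\sum_t\max_i|F_i(t)| .$$

Reveal the binary digits of a uniform $t\in[k]$ one at a time. Apart from a constant in $[-1,1]$, each $F_i(t)$ is a sum of $J$ martingale differences in $[-1,1]$. The claim follows from (2) and from the trivial bound $J$ on such a sum. ∎

*Proof of the upper bounds in Theorem 4.* By Lemma 2, a noise scale $\sigma=O\big(\epsilon^{-1}w\sqrt{J\log(2\min\{n,\kappa\})}\big)$ suffices.

The indicator of a prefix is a combination of at most $J+1$ Haar vectors, with coefficients in $[-1,1]$. Its noise $\eta$ thus has variance at most $2(J+1)\sigma^2$ and satisfies $\mathbb Ee^{\pm\eta/2\sigma}\le(4/3)^{J+1}$. For any $m$ such prefixes, it follows that

$$\mathbb E\max|\eta|=O(\sigma(J+\log 2m)).\tag{6}$$

Take $m=nk$. Interpolation forms convex combinations of these noises, so it preserves both bounds.

It remains to bound the bias of interpolation. If $\kappa=w$, then $b=1$ and there is none. Otherwise the bias is at most $\min\{bN,b^2L\}\le9w/\epsilon$, because $b\le3w/\kappa$. ∎

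### 5.2 The Lower Bound

The main step shows that an accurate mechanism admits a field with large divergence. Let $c_0=10^{-13}$. No attempt is made to optimize constants.

**Lemma 3.** *Let $k=3^J$, $\ln2n\le c_0J$ and $R=nk/(4\epsilon)$. Every strongly $\epsilon$-private mechanism for running totals on $[0,R]^{n\times k}$ has*

$$\mathrm{err}_2=\Omega\big(kJ\sqrt{\ln2n}/\epsilon\big),\qquad\mathrm{err}_\infty=\Omega\big(kJ^{3/2}\sqrt{\ln2n}/\epsilon\big).$$

*Proof.* Take $(X,Y)$ from Lemma 1, and let $t$ be uniform on $[k]$ and independent of this pair. Every field has $\mathbb E\operatorname{div}v\le(1+8e)\epsilon\le23\epsilon$.

*Step 1: The error bounds the total spread.* Split $[k]$ recursively into thirds. Let $I_j(t)$, for $0\le j<J$, be the interval of depth $j$ that contains $t$. For an interval $I$, let $m_i(I)$ be a center of the values $\xi_{i\tau}$, $\tau\in I$. Use their midrange for $\mathrm{err}_\infty$ and their mean for $\mathrm{err}_2$. If $I$ has children $I^1,I^2,I^3$ from left to right, its *spread* is

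$$\Delta_i(I)=\max_cm_i(I^c)-\min_cm_i(I^c).$$

Let $S(x,y)$ be the average of $\sum_j\Delta_i(I_j(t))$ over $i$ and $t$.

For midranges, let $\rho_i(I)$ be half the range of the same values. Then $\rho_i(I)\ge\rho_i(I^c)+|m_i(I^c)-m_i(I)|$ for each child. Averaging over the children gives

$$\rho_i(I)-\tfrac13\sum_c\rho_i(I^c)\ge\Delta_i(I)/3 .$$

This telescopes to $S\le3\max|\xi_{i\tau}|$.

For means, $\frac13\sum_cm_i(I^c)^2-m_i(I)^2\ge\Delta_i(I)^2/6$. Telescoping and Cauchy–Schwarz give $S^2\le\frac{6J}{nk}\sum_{i,\tau}\xi_{i\tau}^2$.

By Lemma 1(a), $\mathbb E\,S(X,Y)$ is at most $3e\cdot\mathrm{err}_\infty$ in the first case and $e\sqrt{6J}\,\mathrm{err}_2$ in the second. It therefore suffices to show that every positive $H\ge\mathbb E\,S(X,Y)$ satisfies

$$H=\Omega\big(kJ^{3/2}\sqrt{\ln2n}/\epsilon\big).\tag{7}$$

*Step 2: A martingale that responds to $x_{it}$.* Put $\theta=10^{-3}$ and $s=24H/(\theta J)$. For $t\in I^c$, reading superscripts modulo 3, define

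$$d_i(I,t)=\frac{m_i(I^{c+1})-m_i(I^{c-1})}{\max\{s,\Delta_i(I)\}},\qquad M_i=\sum_jd_i(I_j(t),t),\qquad P_i=\frac1s\sum_j\Delta_i(I_j(t)).$$

The three possible values of $d_i(I,\cdot)$ lie in $[-1,1]$ and sum to zero. For fixed $(x,y)$, each $M_i$ is therefore a martingale in the ternary digits of $t$. Write $M^*=\max_i|M_i|$ and $\bar P=\frac1n\sum_iP_i$. By (2) and the choice of $s$,

$$\mathbb EM^*\le\sqrt{2J\ln2n},\qquad\mathbb E\bar P\le\theta J/24 .\tag{8}$$

Let $\partial$ denote $\partial/\partial x_{it}$, with $y$ fixed. All statements about derivatives hold almost everywhere. Raising $x_{it}$ raises $\xi_{i\tau}$ for exactly those $\tau\ge t$. The numerator of $d_i(I,t)$ involves only the two children that do not contain $t$. Its derivative is thus 1 when $c=2$ and 0 otherwise.

Every center has derivative in $[0,1]$, so $|\partial\Delta_i(I)|\le1$. The quotient rule now gives

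$$s\,\partial d_i(I,t)\ge\mathbf 1\{c=2\}-2\cdot\mathbf 1\{\Delta_i(I)\ge s\}.$$

Let $g(t)$ count the depths at which $t$ lies in the middle child, so that $\mathbb Eg=J/3$. Summing over the depths yields

$$s\,\partial M_i\ge g(t)-2P_i,\qquad s\,|\partial P_i|\le J .\tag{9}$$

*Step 3: The field.* Define

$$E_i=\max\{P_i-\theta J,0\},\qquad Q_i=M_i-\theta E_i,\qquad v_{it}=\frac{e^{\beta Q_i}}{1+\sum_{l=1}^ne^{\beta Q_l}},$$

where $\beta=\ln(2n)/(4\Lambda)$ and $\Lambda=12\sqrt{2J\ln2n}$. The penalty $E_i$ steers the field away from regions with large spread. Introduce a dummy index 0 with $M_0=E_0=Q_0=0$ and $v_{0t}=1-\sum_{i\ge1}v_{it}$.

The functions $v_{it}$, $i\ge1$, are uniformly Lipschitz in $x$, and they sum to at most 1 for each $t$. Hence they form a field. Among the $Q_l$, only $Q_i$ depends on $x_{it}$, so $\partial v_{it}=\beta v_{it}(1-v_{it})\,\partial Q_i$. By (9),

$$\frac s\beta\sum_{i=1}^n\frac{\partial v_{it}}{\partial x_{it}}\ \ge\ g(t)\sum_{i=1}^nv_{it}(1-v_{it})\ -\ \sum_{i=1}^nv_{it}(2P_i+\theta J).\tag{10}$$

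*Step 4: The first term is large.* Let $G$ be the event that $M^*\le\Lambda$ and $\bar P\le\theta J/2$. By (8) and Markov's inequality, $\Pr[G]\ge5/6$.

On $G$, at least $n/2$ regions have $E_i=0$. Consequently all $n+1$ weights $e^{\beta Q_l}$ are at most $(2n)^{1/4}$, and at least $n/2+1$ of them are at least $(2n)^{-1/4}$. For every $l\in\{0,\dots,n\}$, this gives

$$1-v_{lt}\ge\frac1{1+2\sqrt{2n}/n}\ge\frac14 .$$

So on $G$ one has $\sum_{i\ge1}v_{it}(1-v_{it})\ge(1-v_{0t})/4\ge1/16$. Since $0\le g\le J$, the first term of (10) has expectation at least $\frac1{16}(J/3-J/6)=J/96$.

*Step 5: The second term is small.* The probabilities $v_{lt}$ are ordered in the same way as the $Q_l$. By Chebyshev's sum inequality, $\sum_{l=0}^nv_{lt}Q_l$ is at least the unweighted average of $Q_0,\dots,Q_n$. Rearranging gives $\sum_iv_{it}E_i\le\bar P+2M^*/\theta$.

Since $P_i\le\theta J+E_i$, the sum subtracted in (10) is at most $3\theta J+2\bar P+4M^*/\theta$. By (8), its expectation is at most

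$$\big(3\theta+\theta/12+4\sqrt{2c_0}/\theta\big)J\le J/200 .$$

Combining Steps 4 and 5 and summing over $t$ gives

$$23\epsilon\ \ge\ \mathbb E\operatorname{div}v\ \ge\ \frac{k\beta J}{200\,s}=\Omega\Big(\frac{kJ^{3/2}\sqrt{\ln2n}}H\Big),$$

which is (7). ∎

The next lemma bridges the two notions of privacy in Definition 1.

**Lemma 4.** *For $u\in\mathbb R^n$, let $\mu_u$ be the law of $\lfloor u+Z\rfloor$, where $Z$ has independent $\mathrm{Lap}(1)$ entries. If $\|u-u'\|_1\le1/7$, then $\mu_u$ and $\mu_{u'}$ have a coupling whose outcomes are always within $L_1$-distance 1.*

*Proof.* For $W\subseteq\mathbb Z^n$, let $\partial W$ consist of the lattice points outside $W$ that are adjacent to $W$. The derivative of $\mu_u(W)$ in $u_i$ is a signed sum over the edges in direction $i$ that join $W$ to $\partial W$. Each term integrates the density of $u+Z$ over the face shared by two unit cells, and so it is at most $e$ times the mass of either cell. A point of $\partial W$ lies on at most two such edges. The derivative is therefore at most $2e\,\mu_u(\partial W)$ in absolute value.

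Along the segment from $u$ to $u'$, the mass of $\partial W$ changes by a factor of at most $e^{1/7}$. Hence

$$\mu_{u'}(W)\le\mu_u(W)+\tfrac27e^{8/7}\mu_u(\partial W)\le\mu_u(W\cup\partial W).$$

By Strassen's (1965) theorem, this inequality for all $W$ is equivalent to the existence of the coupling. ∎

*Proof of the lower bounds in Theorem 4.* First compare the constant loads $0$ and $1/\epsilon$ in one region. Their totals differ by $w/\epsilon$, and their output laws agree within a factor $e^2$. Both errors are therefore $\Omega(w/\epsilon)$. It remains to treat $\kappa$ larger than an absolute constant.

Let $k=3^J$ be the largest power of three with $k\le\sqrt\kappa$. Set

$$n'=\min\{n,\lfloor e^{c_0J}/2\rfloor\},\qquad R=\frac{n'k}{4\epsilon},\qquad b=\lfloor w/k\rfloor .$$

Then $1\le n'\le k$ and $\ln2n'=\Omega(\log(2\min\{n,\kappa\}))$. Define the tent $\varphi(\tau)=\min\{\tau,b+1-\tau\}/\lceil b/2\rceil$ on $[b]$. Its values lie in $[0,1]$, and their sum $\Gamma$ is at least $b/2\ge w/(4k)$.

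Given an $\epsilon$-private mechanism $\mathcal A$, construct a mechanism on $z\in[0,R]^{n'\times k}$ as follows.

1. Draw $a=\lfloor z/7+Z\rfloor$ with independent $\mathrm{Lap}(1)$ noise, and clip its entries to $[0,R]$.
2. Form the period whose $j$th block of length $b$ in region $i$ is $a_{ij}\varphi$, with zeros elsewhere.
3. Run $\mathcal A$ and return its estimates at the block ends, multiplied by $7/\Gamma$.

The period is admissible. Its entries are at most $R\le N$, and its increments are at most $2R/b\le n'k^2/(\epsilon w)\le L$.

If $\|z-z'\|\le1$, apply Lemma 4 to each column independently. The two resulting periods are then always neighbors. Hence the new mechanism is strongly $\epsilon$-private.

Rounding changes each running total of row $i$ by at most $7\sum_j(1+|Z_{ij}|)$. This quantity has mean $14k$ and variance $49k$. Since $n'\le k$, it adds $O(k)$ to either error. Each error of the new mechanism is thus at most $28k/w$ times that of $\mathcal A$, plus $O(k)$. For large $J$, the bounds of Lemma 3 absorb the $O(k)$ term, and the theorem follows. ∎

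### 5.3 Long Horizons

Theorem 4 also determines the cost of running totals that extend over many windows.

**Corollary 2.** *Let $w\ge2$, $T\ge2w$ and $\epsilon\le1/2$. Under $w$-event privacy, the optimal expected maximum error for the running totals of one nonnegative stream of length $T$ is*

$$\Theta\Big(\frac w\epsilon\Big(\log^{3/2}w+\log^2\frac Tw\Big)\Big).$$

*It is attained without delay.*

*Proof.* Theorem 4 gives the first term of the lower bound. For the second, Bairaktari et al. (2026, Theorem 2) prove that every $\frac12$-differentially private mechanism for the prefix sums of $m$ bits has worst-case expected maximum error $\Omega(\log^2m)$, even offline. Take $m=\lfloor T/w\rfloor$, encode each bit as a period of constant load $0$ or $\lfloor1/(2\epsilon)\rfloor$, and apply group privacy.

For the upper bound, run the binary tree mechanism with budget $\epsilon/2$ on the totals of completed periods. These totals have $L_1$-sensitivity $w$, so the error is $O(\epsilon^{-1}w\log^2(T/w))$.

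Within each period, run the mechanism of Section 5.1 with $\kappa=w$ and budget $\epsilon/4$. Its noise is additive and can be drawn in advance. By (6), its maximum error over all periods is $O(\epsilon^{-1}w\sqrt{\log w}\,\log T)$. Finally, $\sqrt{\log w}\,\log T\le\log^{3/2}w+\log w+\log^2(T/w)$. ∎

## 6. Evaluation

This section evaluates $\Phi$ analytically for two kinds of workload. Uniform weights, together with (3) and $\sum_t\pi_t^{-1/2}\ge w^{3/2}$, give

$$w^{3/2}\min_t|(UA)_{tt}|\ \le\ \Phi(A)\ \le\ \sqrt w\,\|A\|_*\qquad\text{whenever }\|U\|_{\mathrm{op}}\le1.\tag{11}$$

If $(A^{\mathsf T}A)^{1/2}$ has a constant diagonal, the polar decomposition of $A$ makes the two sides equal.

### 6.1 Feature Queries

**Theorem 5.** *The feature workload of any $p$ partitions has $\Phi\le pw$. Suppose further that each partition has equal blocks and strictly refines the next. Then, with $m_{p+1}=0$,*

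$$\Phi=w\sum_{i=1}^p(m_i-m_{i+1})\Big(\sum_{l\le i}m_l^{-2}\Big)^{1/2}\ \ge\ \frac{pw}2 .$$

*Proof.* The rows belonging to $F_i$ are orthogonal, so they have nuclear norm $m_i^{-1/2}\sum_{d\in F_i}\sqrt{|d|}\le\sqrt w$. The triangle inequality and (11) give $\Phi\le pw$.

In the nested case, $A^{\mathsf T}A=\sum_iwm_i^{-2}\Pi_i$, where $\Pi_i$ projects onto the vectors that are constant on the blocks of $F_i$. Put $\Pi_{p+1}=0$. The projection $\Pi_i-\Pi_{i+1}$ has rank $m_i-m_{i+1}$ and a constant diagonal, and $A^{\mathsf T}A$ acts on its range as the scalar $w\sum_{l\le i}m_l^{-2}$. So (11) holds with equality and gives the formula. The final inequality follows from $m_{i+1}\le m_i/2$. ∎

MixStream thus achieves weighted squared error $2p^2w^2/\epsilon^2$ or less. Answering each feature with budget $\epsilon/p$ gives $2p^3w^2/\epsilon^2$.

**Example 2.** Take a day of $w=48$ steps with three features: the single steps, four equal parts, and the whole day. Then $\Phi\approx2.70w$. In units of $w^2/\epsilon^2$, the equal split has error 54, which least-squares post-processing lowers to 44.1. MixStream has error 14.6, and no mechanism goes below $2.43e^{-\epsilon}$.

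### 6.2 Filters and Linear Forecasts

A moving sum, or a linear forecast from the last $w$ values, convolves the stream with a vector $h=(h_0,\dots,h_{w-1})$. One period contributes to the output through a $(2w-1)\times w$ convolution matrix $A_h$. Let $\hat h$ be the transfer function of $h$, with frequencies in $[0,1]$.

**Theorem 6.** $w^{3/2}\|\hat h\|_{L_1}\le\Phi(A_h)\le9\,w^{3/2}\|\hat h\|_{L_1}$.

*Proof.* Assume $h\ne0$. Convolution with transfer function $\overline{\hat h}/|\hat h|$ is an isometry of $\ell_2(\mathbb Z)$. Its $w\times(2w-1)$ section $U$ satisfies $(UA_h)_{tt}=\|\hat h\|_{L_1}$ for every $t$, so (11) gives the lower bound.

The matrix $A_h$ is a submatrix of the circulant of order $2w$ generated by $h$. Hence

$$\|A_h\|_*\le\sum_{j=0}^{2w-1}\big|\hat h\big(\tfrac j{2w}\big)\big|\le2w\|\hat h\|_{L_1}+\|\hat h'\|_{L_1}.$$

Bernstein's inequality gives $\|\hat h'\|_{L_1}\le7w\|\hat h\|_{L_1}$, and (11) gives the upper bound. ∎

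## 7. Discussion

Inequality (5) says that every mechanism divides its budget among the time steps, whether or not it was designed to. The quantity $K_{tt}^{-1/2}$ is the standard deviation of the error in step $t$ after regression on the errors in all other steps. The reciprocals of these deviations sum to $O(\epsilon)$. Features need no such linear division, because a bounded change in the stream cannot be large at many resolutions at once. Several regions give the change more room, and Theorem 4 shows that this costs exactly a factor of order $\sqrt{\log2n}$ while $n\le\kappa$.

Some cases remain open. For general workloads, Theorem 3 gives a constant factor only when the range of the loads is $\Omega(w/\epsilon)$. Narrower ranges and Lipschitz streams are settled here only for intervals. Theorem 4 does not determine the maximum error when $n$ is much larger than $\kappa$. It extends to hierarchies of constant height by treating each level separately, but it does not give the optimal dependence on the height. All comparisons in this paper are worst-case bounds, and no experiments on load data were run.

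## 8. Related Work

The features, their weights and the Lipschitz assumption come from Fioretto and Van Hentenryck (2018), who prove no lower bounds. Rastogi and Nath (2010) perturb Fourier coefficients of a time series. Liang et al. (2026) release curves through basis expansions under an $L_2$ notion of adjacency.

MixStream is a matrix mechanism in the sense of Li et al. (2010), and Lin and Reimherr (2024) use independent Laplace noise in an eigenbasis for functional data. The new point is that such noise is optimal among all $w$-event mechanisms, up to a constant. Nuclear norms bound the error of matrix mechanisms in Li and Miklau (2013), and $\|\hat h\|_{L_1}$ appears in the event-level Gaussian filters of Le Ny and Pappas (2014). Gaussian noise is known to be near-optimal under relaxed forms of privacy (Edmonds et al., 2020; Nikolov & Tang, 2024). Under pure privacy, the geometric mechanisms of Hardt and Talwar (2010), Bhaskara et al. (2012) and Nikolov et al. (2013) handle arbitrary sensitivity bodies, with polylogarithmic approximation guarantees.

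Dwork et al. (2010) and Chan et al. (2011) introduced the binary tree mechanism. Bairaktari et al. (2026) prove it optimal at the event level and report concurrent bounds of Harrison and Leeman. Their paper is the closest to Section 5, and the telescoping of ranges in Step 1 of Lemma 3 is their idea. Their pure-privacy bound, applied to $k$ blocks of one window, gives only $w\log^2k/(k\epsilon)$. Lemma 3 avoids the loss of the factor $k$ by adding up the contributions of all time steps. The mechanism of Section 5.1 is the wavelet mechanism of Xiao et al. (2010) with a smaller noise scale. Lemma 2 is a form of Neyman's (2013) bound on the variation of martingales.

The integration by parts in Lemma 1 follows the pattern of the van Trees inequality (Gill & Levit, 1995). Lipschitz envelopes of densities were used by Borgs et al. (2018) to extend private mechanisms.

## 9. Conclusions

This paper determined how accurately the features of a time series can be released under pure $w$-event privacy. For squared error, a linear mixture of Laplace variables is optimal up to a constant on every workload, and its error is a weighted nuclear norm. For interval features, the paper also gave matching bounds on the maximum error in terms of the window, the number of regions, and the range and smoothness of the loads. Arbitrary workloads on narrow ranges and deep regional hierarchies are left for future work.
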